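# UNIVERSAL EXISTENCE OF STRONGLY OR PROPERLY EFFICIENT POINTS FORCES A WEBBED ORDERED LINEAR SPACE TO BE A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Y$ be a real linear space, without topology, ordered by a generating, vectorially closed cone $C$ with a base. We determine when every nonempty convex set that is bounded below and closed under relatively uniform limits has a properly efficient point. Suppose that $C$ is webbed, a countability condition satisfied by solid cones and by closed cones in complete metrizable or (LF)-spaces. Then Benson properly efficient points always exist iff $Y$ has a complete norm for which $C$ is closed and regular. Strongly efficient points always exist iff, in addition, $C$ has a bounded base. Among such vector lattices, the two conditions single out the order continuous Banach lattices and the spaces $L^1(\mu)$. The countability condition can be omitted under the Proper Forcing Axiom, but not under Jensen's principle $\diamondsuit$.

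**Key words:** *strongly efficient point, Benson proper efficiency, existence, vector closure, regular cone, bounded base*

**Mathematics Subject Classification:** *90C29, 90C48, 46A40, 03E35*

## 1 Introduction

Proper efficiency discards the efficient points at which a gain can be bought by an incomparably smaller loss. Benson [3] and Henig [12] gave two of the standard definitions. Borwein and Zhuang [7] introduced super efficiency and proved existence and density theorems in Banach spaces whose ordering cone has a bounded base. Cheng and Fu [8] weakened their notion to strong efficiency. These notions were later carried over to linear spaces without topology, with the vector closure in place of the closure [1, 23]. In particular, Zhou, Yang and Chen [22] defined ϵ-strong efficiency by means of order bounded functionals. One motive for this work is to obtain solutions where the topological theory does not apply. The conditions in [22], however, concern a given point. They do not tell us in which ordered spaces such points exist.

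We answer this question for sets bounded below, when the cone is generating, vectorially closed and has a base. For $\epsilon\neq0$, the answer is that order bounded functionals must be differences of positive ones. For $\epsilon=0$, the answer is much more rigid. Let the cone be webbed, and suppose that all convex sets that are bounded below and closed under relatively uniform limits have strongly efficient points. We show that $Y$ must then be a Banach space and that $C$ must be closed and have a bounded base. Thus the setting of Borwein and Zhuang is necessary, down to the existence of a norm. Even the much weaker Benson proper efficiency forces a complete norm, this time with a regular cone. Both conditions are also sufficient, for nonconvex sets as well. For cones that are not webbed, the necessity statements follow from the Proper Forcing Axiom (PFA) and fail under $\diamondsuit$.

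The earlier existence theorems known to us start from a topology and give sufficient conditions; see [7] and, for recent results, [10]. An example in [6] shows that boundedness of the base cannot simply be dropped. Mohammadi and Soleimani-damaneh [18] interpret the algebraic notions in the finest locally convex topology, which is never normable in infinite dimensions. Closest in spirit to our results are Sullivan's characterization of complete metric spaces by Ekeland's principle [20] and the convex sets without support points of Klee [15] and Peck [19]. There too a metric or a topology is given in advance. Our sufficiency proof is of a known type, going back to Bishop and Phelps [4] and Ekeland [9]. The new part is necessity, where the norm has to be constructed from the solvability of optimization problems.

Section 2 fixes the terminology, and Section 3 gives sufficient conditions for existence. The norm is constructed in Section 4. Section 5 contains the characterizations and their applications. Section 6 shows that the countability condition cannot be removed in ZFC.

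## 2 Preliminaries

Let $Y$ be a real linear space and $C\subseteq Y$ a nontrivial pointed convex cone. We write $x\preceq y$ for $y-x\in C$. For $K\subseteq Y$, put $\operatorname{cone}(K):=\{\lambda k\mid\lambda\ge0,\ k\in K\}$, and let $K^+$ be the set of linear functionals that are nonnegative on $K$. The vector closure $\operatorname{vcl}(K)$ consists of the points $y$ for which some $k\in Y$ satisfies $y+\lambda k\in K$ for arbitrarily small $\lambda>0$. The linear functionals that are bounded on all order intervals form the space $Y^{bd}$. A *disk* means a balanced, absorbent and convex set.

The following assumptions are in force throughout.

- (H1) $Y=C-C$.
- (H2) $\operatorname{vcl}(C)=C$.
- (H3) $C$ has a base $B$: the set $B$ is convex, $C=\operatorname{cone}(B)$, and $0\notin B+V$ for some disk $V$.

Assumption (H1) is harmless, since a set bounded below lies in a translate of $C-C$. By (H2), the intersection of $C$ with each finite dimensional subspace is closed. By (H3) and separation, we can fix $f_0\in C^+$ with $f_0\ge1$ on $B$. We also fix $e\in C\setminus\{0\}$.

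**Definition 2.1.** A sequence $(y_n)$ converges to $y$ *relatively uniformly* iff $\pm(y_n-y)\preceq\delta_nu$ for some $u\in C$ and positive $\delta_n\to0$. A set $K$ is *admissible* iff it is nonempty, is bounded below ($K\subseteq a+C$ for some $a\in Y$), and contains the relatively uniform limits of its sequences. It is an *upper set* iff $K+C=K$.

**Remark 2.2.** For an upper set $K$, we have $y\in\operatorname{vcl}(K)$ iff some $u\in C$ satisfies $y+u/n\in K$ for all $n$. Hence a nonempty upper set that is bounded below is admissible iff it is vectorially closed. In a Banach lattice, the admissible sets are the nonempty closed sets that are bounded below.

**Definition 2.3** ([1, 22, 23])**.** Let $\bar y\in K\subseteq Y$ and $\epsilon\in C$.

1. $\bar y$ is *Benson properly efficient*, written $\bar y\in\mathrm{BE}(K)$, iff $\operatorname{vcl}(\operatorname{cone}(K+C-\bar y))\cap(-C)=\{0\}$.
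2. $\bar y$ is *Henig properly efficient*, written $\bar y\in\mathrm{HE}(K,B)$, iff $\operatorname{cone}(K-\bar y)\cap(V-B)=\emptyset$ for some disk $V$.
3. $\bar y$ is *ϵ-strongly efficient* iff for each $g\in Y^{bd}$ there are disks $U,V$ such that $g$ is bounded on
$$\operatorname{vcl}(\operatorname{cone}(K+\epsilon-\bar y))\cap(U-\operatorname{cone}(V+B)).$$
For $\epsilon=0$ we say *strongly efficient* and write $\bar y\in\mathrm{GE}(K,B)$.

A point of $\mathrm{BE}(K)$ is clearly a minimal element of $K$.

**Lemma 2.4** ([13]; see [22, Lemma 2.9])**.** *Let $T$ be a convex cone and $g$ a linear functional. Then $g\in T^+-C^+$ iff $g$ is bounded below on $T\cap(U-C)$ for some disk $U$.*

**Lemma 2.5.** *Let $\bar y\in K\subseteq Y$ and $\epsilon\in C$.*

(i) $\mathrm{GE}(K,B)\subseteq\mathrm{HE}(K,B)\subseteq\mathrm{BE}(K)$.

(ii) *If $K$ is a convex upper set and $\bar y\in\mathrm{GE}(K,B)$, then for each $g\in C^+$ there is $g'\in(K-\bar y)^+$ with $g'\ge g$ on $C$.*

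(iii) *Suppose that for each $g\in Y^{bd}$ there is a seminorm $q$ such that*
$$|g(y)|\le q(x)\quad\text{whenever } y\in\operatorname{cone}(K+\epsilon-\bar y)\text{ and }y\preceq x.\tag{2.1}$$
*Then $\bar y$ is ϵ-strongly efficient.*

*Proof.* (i) Let $\bar y\in\mathrm{GE}(K,B)$, and take disks $U,V$ for $g=f_0$. Shrinking $V$, we may assume that $|f_0|\le1/2$ on $V$. A point of $\operatorname{cone}(K-\bar y)\cap(V-B)$ would generate a ray in $\operatorname{cone}(K-\bar y)\cap(U-\operatorname{cone}(V+B))$ on which $f_0$ is unbounded. Hence $\bar y\in\mathrm{HE}(K,B)$.

Now let $\bar y\in\mathrm{HE}(K,B)$, with disk $V$. If $\bar y\notin\mathrm{BE}(K)$, then $-b\in\operatorname{vcl}(\operatorname{cone}(K+C-\bar y))$ for some $b\in B$. Thus $v-b=\lambda(k-\bar y)+\mu b'$ with $v\in V$, $k\in K$, $b'\in B$ and $\lambda,\mu\ge0$. This gives $\lambda(k-\bar y)\in(1+\mu)(V-B)$, a contradiction.

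(ii) Since $C^+\subseteq Y^{bd}$ and $C\subseteq\operatorname{cone}(V+B)$, Lemma 2.4 applies to $T=\operatorname{cone}(K-\bar y)$.

(iii) Applying (2.1) to $y+\lambda k\preceq x+\lambda k$ and letting $\lambda\to0$ extends it to the vector closure of the cone. Choose $q\ge|f_0|$ which serves for both $g$ and $f_0$. Put $U=\{q\le1\}$ and $V=\{q\le1/4\}$. Suppose that $y=u-\lambda(v+b)$ belongs to the vector closure, where $u\in U$, $v\in V$, $b\in B$ and $\lambda\ge0$. Then $y\preceq x:=u-\lambda v$, and
$$\lambda\le f_0(x)-f_0(y)\le2q(x)\le2+\lambda/2.$$
Hence $\lambda\le4$ and $|g(y)|\le q(x)\le2$. □

Our countability condition is an order version of De Wilde's webs [16, §35].

**Definition 2.6.** The cone $C$ is *webbed* iff there are sets $C_s$, indexed by the finite sequences of positive integers, such that:

1. $C_\emptyset=C$ and $C_s=\bigcup_kC_{(s,k)}$ for all $s$;
2. for each infinite sequence $\sigma$ there are $\lambda_n>0$ such that $\{\lambda_nc_n\mid n\ge1\}$ has an upper bound whenever $c_n\in C_{\sigma|n}$ for all $n$.

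**Remark 2.7.** If $C=\bigcup_k[0,e_k]$, we can take $C_s=[0,e_{s_1}]$. This covers all cones with nonempty algebraic interior and all spaces of countable dimension.

Next, let $C$ be sequentially closed in a topological vector space with a web $(W_s)$ in the sense of De Wilde. For each $\sigma$ there are then $\lambda_n>0$ such that $\sum\lambda_nx_n$ converges whenever $x_n\in W_{\sigma|n}$. So we can take $C_s=W_s\cap C$, the sum of the series being an upper bound. This covers closed cones in complete metrizable spaces, locally convex or not, in (LF)-spaces and in spaces of distributions.

Given a norm on $Y$, the cone $C$ is *regular* iff every decreasing sequence in $C$ converges; see [11] for examples. It has a *bounded base* iff some $f_1\in C^+$ satisfies $\|c\|\le f_1(c)$ on $C$. That base need not be $B$. In a Banach space, a cone with a bounded base is regular, because $\|y_n-y_m\|\le f_1(y_n)-f_1(y_m)$ when $y_m\preceq y_n$.

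We shall use the following property of a seminorm.

> (P) If $\sum\|y_n\|<\infty$, then there are $c_n\in C$ with $\pm y_n\preceq c_n$ and $\sum\|c_n\|<\infty$ such that the partial sums of $\sum c_n$ have an upper bound.

Every complete norm for which $C$ is closed has property (P). Indeed, by the Krein–Šmulian theorem [2, Theorem 2.37], there is $\kappa$ such that each $y$ equals $c-c'$ with $c,c'\in C$ and $\|c\|+\|c'\|\le\kappa\|y\|$.

**Lemma 2.8.** *A seminorm with property (P) is a norm. For this norm, all admissible sets, including $C$, are closed, and every $g\in Y^{bd}$ is continuous. If $C$ is regular, the norm is complete.*

*Proof.* If $\|y\|=0$, then (P) gives $u\in C$ with $\pm ny\preceq u$ for all $n$, so $y=0$ by (H2). If $\|y_n\|\le4^{-n}$, then (P), applied to $(2^ny_n)$, shows that $y_n\to0$ relatively uniformly. Thus each convergent sequence has a subsequence converging relatively uniformly to the same limit. This proves the second sentence.

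Let $C$ be regular, let $\sum\|y_n\|<\infty$, and take $c_n$ from (P). The partial sums of $\sum c_n$ and of $\sum(c_n+y_n)$ are increasing and bounded above, so both series converge. Hence $\sum y_n$ converges. □

## 3 Sufficient Conditions

Approximate solutions require very little of the space.

**Proposition 3.1.** *Let $\epsilon\in C\setminus\{0\}$. Every nonempty set bounded below has an ϵ-strongly efficient point iff $Y^{bd}=C^+-C^+$.*

*Proof.* Suppose that $Y^{bd}=C^+-C^+$ and $\emptyset\ne K\subseteq a+C$. Choose $\bar y\in K$ with $f_0(\bar y)\le\inf_Kf_0+f_0(\epsilon)/2$. If $y=\lambda(k+\epsilon-\bar y)\preceq x$ with $k\in K$ and $\lambda\ge0$, then $\lambda f_0(\epsilon)/2\le f_0(x)$. For $g\in C^+$, we also have $-\lambda g(\bar y-a)\le g(y)\le g(x)$. So (2.1) holds for all $g\in C^+$, and therefore for all $g\in Y^{bd}$.

Conversely, let $\bar y$ be ϵ-strongly efficient in $K=C$. Since $C\subseteq\operatorname{vcl}(\operatorname{cone}(C+\epsilon-\bar y))$, each $g\in Y^{bd}$ is bounded on some $C\cap(U-C)$. Apply Lemma 2.4. □

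By the Riesz decomposition theorem, this condition holds in all vector lattices. For exact solutions we use a Bishop–Phelps argument.

**Proposition 3.2.** *Suppose that $Y$ has a complete norm for which $C$ is closed and regular. Then every admissible set $K$ satisfies*
$$K\subseteq\operatorname{vcl}(\mathrm{HE}(K,B)+C).$$
*If $C$ has a bounded base, then also $K\subseteq\operatorname{vcl}(\mathrm{GE}(K,B)+C)$.*

*Proof.* Put $f=f_0$, or $f=f_0+f_1$ if $C$ has a bounded base. By Lemma 2.8, $f$ is continuous and $K$ is closed. For $L>0$, define continuous sublinear functions
$$d(y):=\inf\{\|x\|\mid y\preceq x\},\qquad p:=f+Ld,$$
and put $S(y):=\{z\in K\mid p(z-y)\le0\}$.

Fix $y_0\in K$, and choose $y_{n+1}\in S(y_n)$ with $f(y_{n+1})\le\inf_{S(y_n)}f+2^{-n}$. Then $Ld(y_{n+1}-y_n)\le f(y_n)-f(y_{n+1})$, and $f$ is bounded below on $K$. By (P), there are $c_n\in C$ with $y_{n+1}-y_n\preceq c_n$ and $\sum\|c_n\|<\infty$. The sequence $y_n+\sum_{k\ge n}c_k$ is decreasing and bounded below, so it converges. Thus $y_n\to\bar y\in\bigcap_nS(y_n)$.

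If $y\in K$ and $p(y-\bar y)<0$, then $y\in S(y_n)$ for all $n$. This gives $f(y)\ge f(\bar y)$, which contradicts $f\le p$. Hence
$$p\ge0\text{ on }\operatorname{cone}(K-\bar y),\qquad L\,d(\bar y-y_0)\le f(y_0)-\inf\nolimits_Kf.\tag{3.1}$$

For a small ball $V$, we have $p\le1/2$ on $V$, and so $p\le-1/2$ on $V-B$. Therefore $\bar y\in\mathrm{HE}(K,B)$.

Suppose that $C$ has a bounded base, $y\in\operatorname{cone}(K-\bar y)$ and $y\preceq x$. Then $f(y)\ge-L\|x\|$ by (3.1), so
$$\|x-y\|\le f(x-y)\le(\|f\|+L)\|x\|.$$
All $g\in Y^{bd}$ are continuous, so (2.1) holds and $\bar y\in\mathrm{GE}(K,B)$.

Finally, let $\bar y_n$ be the point obtained for $L=4^n$. By (3.1) and (P), there is $u\in C$ with $\bar y_n\preceq y_0+2^{-n}u$ for all $n$. This proves both inclusions. □

## 4 Construction of a Norm

In this section we draw consequences from the following hypothesis.

> (E) Every convex admissible upper set has a Benson properly efficient point.

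A Benson point need not be supported by a linear functional, so we work with superlinear functions. Let $\mathcal S$ be the set of positively homogeneous, superadditive functions $\varphi:C\to[0,\infty)$. These functions are increasing, and $\mathcal S$ is closed under addition.

**Definition 4.1.** Let $A\subseteq C$.

1. $A$ is *$\mathcal S$-bounded* iff every $\varphi\in\mathcal S$ is bounded on $A$.
2. A function $\varphi\in\mathcal S$ *diverges on $A$* iff $\{a\in A\mid\varphi(a)\le r\}$ is finite for every $r$. The set $A$ is *divergent* iff on each of its countable subsets some $\varphi\in\mathcal S$ diverges.
3. $A$ is *dominating* iff each $c\in C$ satisfies $c\preceq\lambda a$ for some $a\in A$ and $\lambda>0$.

Finite sets are divergent. A set is $\mathcal S$-bounded iff it has no infinite divergent subset.

One family of convex sets will supply all the information needed. Let $I$ be a countable set. For $i\in I$, let $A_i\subseteq C$ be divergent, and let $\beta_i,\gamma_i>0$ and $\tau_i\in(0,1]$ be given, with $\sum_i\beta_i\gamma_i<\infty$. Unless stated otherwise, $\tau_i=1$. A *plan* is a family $t=(t_i)$ of functions $t_i:A_i\to[0,\tau_i]$ with $|t_i|:=\sum_at_i(a)\le1$. Put
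$$\rho(t):=\sum_i\beta_i\gamma_i(1-|t_i|).$$
The *test set* $M$ consists of the points $y$ for which some plan $t$ satisfies
$$\rho(t)e+\sum_{(i,a)\in J}\gamma_it_i(a)\,a\preceq y\quad\text{for every finite set }J\text{ of pairs }(i,a).\tag{4.1}$$
We then call $t$ a plan for $y$. Thus the $i$-th block allows a limited amount of $e$ to be exchanged for elements of $A_i$ at the rate $\beta_i$. It follows from (4.1) that
$$\gamma_i\sum_at_i(a)\psi(a)\le\psi(y)\qquad(\psi\in\mathcal S,\ i\in I).\tag{4.2}$$

**Lemma 4.2.** *The set $M$ is a convex admissible upper set. Let $t$ be a plan for $\bar y\in M$, and put $T:=\operatorname{cone}(M-\bar y)$.*

(i) *If $t_i(a)>0$, then $\beta_ie-a\in T$. If $|t_i|<1$ and $t_i(a)<\tau_i$, then $a-\beta_ie\in T$.*

(ii) *If $\bar y\in\mathrm{BE}(M)$, there is $\varphi\in\mathcal S$ such that $\varphi(a)\ge\beta_i$ whenever $|t_i|<1$ and $t_i(a)<\tau_i$.*

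*Proof.* Clearly $M$ is a convex upper subset of $C$ and contains $\rho(0)e$. To prove that it is vectorially closed, let $u\in C$ and let $t^n$ be a plan for $y+u/n$, $n\ge1$.

For each $i$, the supports of all the $t^n_i$ lie in a countable set $A_i'\subseteq A_i$, on which some $\psi_i\in\mathcal S$ diverges. Pass to a subsequence along which $t^n$ converges pointwise to a plan $t$. By (4.2), the mass of $t_i^n$ outside the finite set $\{a\in A_i'\mid\psi_i(a)\le r\}$ is at most $\psi_i(y+u)/(\gamma_ir)$, uniformly in $n$. Hence $|t_i^n|\to|t_i|$ for each $i$, and $\rho(t^n)\to\rho(t)$. For fixed $J$, the inequalities (4.1) for $y+u/n$ and $t^n$ lie in one finite dimensional subspace, so they pass to the limit. Thus $y\in M$.

(i) Suppose that changing the single value $t_i(a)$ to $t_i(a)+s$ produces another plan. This is then a plan for $\bar y+s\gamma_i(a-\beta_ie)$, since it suffices to check (4.1) for sets $J$ containing $(i,a)$. A small negative $s$ gives the first assertion, and a small positive $s$ gives the second.

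(ii) Define $\varphi(c):=\sup\{r\ge0\mid c-re\in T\}$ for $c\in C$. If $\varphi(c)=\infty$, then $-e+c/r\in T$ for arbitrarily large $r$. So $-e\in\operatorname{vcl}(T)$, which is excluded. As $T$ is a convex cone containing $C$, we have $\varphi\in\mathcal S$. Now use (i). □

**Lemma 4.3.** *Assume (E).*

(i) *If $\{a_n\}$ is $\mathcal S$-bounded, $\gamma_n>0$ and $\sum\gamma_n<\infty$, then the partial sums of $\sum\gamma_na_n$ have an upper bound.*

(ii) *If a dominating set is a countable union of sets, then one of these sets is dominating.*

(iii) *If $A_1,A_2,\dots$ are countable divergent sets, then a single $\varphi\in\mathcal S$ diverges on each of them.*

*Proof.* In each part we specify a test set. We let $\bar y$ be a Benson point of it, $t$ a plan for $\bar y$, and $\varphi$ the function from Lemma 4.2(ii).

(i) Take $A_n=\{a_n\}$ and $\beta_n\to\infty$ with $\sum\beta_n\gamma_n<\infty$. For all $n$ from some $n_0$ on, $\varphi(a_n)<\beta_n$, and hence $t_n(a_n)=1$. By (4.1), $\bar y+\sum_{n<n_0}\gamma_na_n$ is an upper bound.

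(ii) Suppose that none of the sets $D_1,D_2,\dots$ is dominating. Choose $c_n\in C$ lying below no positive multiple of an element of $D_n$. Take $I=\mathbb N^2$, $A_{nk}=\{c_n\}$, $\beta_{nk}=k$ and $\gamma_{nk}=2^{-n-k}$. For $k>\varphi(c_n)$, we have $t_{nk}(c_n)=1$, so $2^{-n-k}c_n\preceq\bar y$. Consequently $\bar y$ lies below no positive multiple of an element of $\bigcup_nD_n$.

(iii) Let $\psi_n$ diverge on $A_n$. Take $I=\mathbb N^2$, the same $\beta_{nk}$ and $\gamma_{nk}$, and
$$A_{nk}:=\{a\in A_n\mid\psi_n(a)\ge k2^k\}.$$
If $|t_{nk}|=1$, then (4.2) gives $\psi_n(\bar y)\ge k2^{-n}$. So, for fixed $n$, we have $|t_{nk}|<1$ for all large $k$. For these $k$, $\varphi\ge k$ on $A_{nk}$, and $A_n\setminus A_{nk}$ is finite. Thus $\varphi$ diverges on $A_n$. □

We use PFA only through two of its consequences.

- The *P-ideal dichotomy* of Todorčević [21]. Let $\mathcal I$ be an ideal of countable subsets of a set $Z$, containing all finite sets. Assume that for any $A_1,A_2,\ldots\in\mathcal I$ there is $A\in\mathcal I$ with every $A_n\setminus A$ finite. Then either $Z$ is a countable union of sets containing no infinite member of $\mathcal I$, or $Z$ has an uncountable subset all of whose countable subsets belong to $\mathcal I$.
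- The inequality $\mathfrak b>\aleph_1$ [14]. Any $\aleph_1$ sequences of nonnegative integers are eventually dominated by a single sequence.

**Lemma 4.4.** *Assume (E). If $C$ is webbed, or if PFA holds, then $C$ has an $\mathcal S$-bounded dominating subset.*

*Proof.* *Case one: $C$ is webbed.* We follow De Wilde's method of selecting a branch. By Lemma 4.3(ii), there is $\sigma$ such that every $C_{\sigma|n}$ is dominating. Take $\lambda_n$ from Definition 2.6.

Suppose that no $C_{\sigma|n}$ is $\mathcal S$-bounded. Each then contains an infinite countable divergent set. By Lemma 4.3(iii), one $\varphi\in\mathcal S$ is unbounded on each $C_{\sigma|n}$. Choose $c_n\in C_{\sigma|n}$ with $\varphi(\lambda_nc_n)\ge n$. An upper bound $u$ of $\{\lambda_nc_n\}$ satisfies $\varphi(u)\ge n$ for all $n$, which is impossible.

*Case two: PFA holds.* The countable divergent subsets of $C$ form an ideal $\mathcal I$. Given $A_n\in\mathcal I$, take $\varphi$ from Lemma 4.3(iii) and put $A:=\bigcup_n\{a\in A_n\mid\varphi(a)>n\}$. Then $\varphi$ diverges on $A$, and each $A_n\setminus A$ is finite. So the dichotomy applies. In its first alternative, $C$ is a countable union of $\mathcal S$-bounded sets, and Lemma 4.3(ii) finishes the proof.

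It remains to exclude a divergent set $X=\{c_\xi\mid\xi<\omega_1\}$ with distinct elements $c_\xi$. For $\alpha<\omega_1$, let $\psi_\alpha$ diverge on $X_\alpha:=\{c_\xi\mid\xi<\alpha\}$. Let $h_\alpha(n)$ be the number of $a\in X_\alpha$ with $\psi_\alpha(a)\le n2^n$. Choose $h\ge1$ eventually dominating every $h_\alpha$. Consider the test set with
$$I=\mathbb N,\qquad A_n=X,\qquad\beta_n=n,\qquad\gamma_n=2^{-n},\qquad\tau_n=\frac1{2h(n)}.$$
Let $\bar y,t,\varphi$ be as in Lemma 4.2(ii). All the $t_n$ are supported in one $X_\alpha$.

For large $n$, the points with $\psi_\alpha(a)\le n2^n$ carry $t_n$-mass at most $1/2$. If such an $n$ has $|t_n|=1$, then (4.2) gives $\psi_\alpha(\bar y)\ge n/2$. Hence $|t_n|<1$ for all large $n$. Since $t_n(c_\alpha)=0$, we obtain $\varphi(c_\alpha)\ge n$ for all large $n$, a contradiction. □

**Theorem 4.5.** *Assume (E), and suppose that $C$ is webbed or that PFA holds. Then $Y$ has a norm with property (P) such that*
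$$\pm y\preceq u\ \Longrightarrow\ \|y\|\le\|u\|.\tag{4.3}$$
*A set is closed for this norm iff it is closed under relatively uniform limits.*

*Proof.* Let $A$ be the set from Lemma 4.4. Using finite sums, define
$$\|y\|:=\inf\Big\{\sum_j\lambda_j\ \Big|\ \pm y\preceq\sum_j\lambda_ja_j,\ \lambda_j>0,\ a_j\in A\Big\}.$$
This is finite because of (H1) and because $A$ is dominating. It is a seminorm satisfying (4.3).

If $\sum\|y_n\|<\infty$, choose $c_n=\sum_j\lambda_{nj}a_{nj}\succeq\pm y_n$ with $\sum_j\lambda_{nj}<\|y_n\|+2^{-n}$. Then $\sum\|c_n\|\le\sum_{n,j}\lambda_{nj}<\infty$. By Lemma 4.3(i), the partial sums of $\sum c_n$ have an upper bound. So (P) holds, and the seminorm is a norm by Lemma 2.8. The proof of that lemma shows that sets closed under relatively uniform limits are closed. The converse follows from (4.3). □

## 5 Characterizations

**Theorem 5.1.** *Suppose that $C$ is webbed, or that PFA holds. The following statements are equivalent.*

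(a) *Every convex admissible set has a Benson properly efficient point.*

(b) *Every admissible set $K$ satisfies $K\subseteq\operatorname{vcl}(\mathrm{HE}(K,B)+C)$.*

(c) *$Y$ has a complete norm for which $C$ is closed and regular.*

*Proof.* Proposition 3.2 gives (c)⇒(b), and Lemma 2.5(i) gives (b)⇒(a). Assume (a), and take the norm from Theorem 4.5. By Lemma 2.8, it suffices to prove that $C$ is regular.

Let $(y_n)$ be a decreasing sequence in $C$. Its closed convex hull $K$ is admissible, so there is $\bar y\in\mathrm{BE}(K)$. Write $\bar y=\lim_jz_j$, where $z_j=\sum_k\mu_{jk}y_k$ are finite convex combinations. Passing to a subsequence, we may assume that $\mu_{jk}\to\mu_k$ for each $k$. For fixed $n$,
$$\sum_k\mu_{jk}y_{\max(k,n)}=z_j-\sum_{k<n}\mu_{jk}(y_k-y_n)\ \longrightarrow\ z:=\bar y-\sum_{k<n}\mu_k(y_k-y_n).$$
Thus $z\in K$ and $z\preceq\bar y$. Also $z\preceq y_n$, because $C$ is closed. Minimality of $\bar y$ gives $z=\bar y$, so $\bar y\preceq y_n$.

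For each $j$, we therefore have $\bar y\preceq y_n\preceq z_j$ for all large $n$. By (4.3), $\limsup_n\|y_n-\bar y\|\le\|z_j-\bar y\|$. Hence $y_n\to\bar y$. □

For strong efficiency, upper sets suffice. By Remark 2.2, statement (a) below involves no closure notion other than the vector closure.

**Theorem 5.2.** *Suppose that $C$ is webbed, or that PFA holds. The following statements are equivalent.*

(a) *Every convex admissible upper set has a strongly efficient point.*

(b) *Every admissible set $K$ satisfies $K\subseteq\operatorname{vcl}(\mathrm{GE}(K,B)+C)$.*

(c) *$Y$ has a complete norm for which $C$ is closed and has a bounded base.*

*Proof.* Proposition 3.2 gives (c)⇒(b), and (b)⇒(a) is clear. Assume (a). Then (E) holds by Lemma 2.5(i), so we can take the norm from Theorem 4.5. By (4.3) and Lemma 2.4 with $T=C$, every continuous linear functional belongs to $C^+-C^+$.

*Step one: a bounded base.* Let $c_n\in C$ with $\|c_n\|=1$. Consider the test set $M$ with
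$$I=\mathbb N\times\mathbb Z,\qquad A_{nk}=\{c_n\},\qquad\beta_{nk}=2^k,\qquad\gamma_{nk}=2^{-n}4^{-|k|}.$$
Let $\bar y\in\mathrm{GE}(M,B)$ and $T:=\operatorname{cone}(M-\bar y)$. By Lemma 4.2(i), for every $(n,k)$ at least one of the vectors $\pm(c_n-2^ke)$ lies in $T$. By Lemma 2.5(ii), there is $f\in T^+$ with $f\ge f_0$ on $C$.

For each $n$, choose $k$ with $f(c_n)<2^kf(e)\le2f(c_n)$. Then $c_n-2^ke\notin T$, so $2^ke-c_n\in T$. Given $g\in C^+$, take $g'\in T^+$ with $g'\ge g$ on $C$. We obtain
$$0\le g(c_n)\le g'(c_n)\le2^kg'(e)\le\frac{2g'(e)}{f(e)}f(c_n).$$
Thus the sequence $(c_n/f(c_n))$ is weakly bounded, and hence norm bounded. This means that $\inf_nf(c_n)>0$. Since $f$ is continuous, $0$ is not in the closed convex hull of $\{c_n\}$.

The sequence $(c_n)$ was arbitrary, so $0$ is not in the closed convex hull of $\{c\in C\mid\|c\|=1\}$. Separation gives $f_1\in C^+$ with $\|c\|\le f_1(c)$ on $C$.

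*Step two: completeness.* By Lemma 2.8, it suffices to show that a decreasing sequence $(y_n)$ in $C$ converges. The set
$$K:=\{y\in C\mid g(y)\ge\lim\nolimits_ng(y_n)\text{ for all }g\in C^+\}$$
is a convex admissible upper set containing every $y_n$. Let $\bar y\in\mathrm{GE}(K,B)$, and put $\theta(g):=g(\bar y)-\lim_ng(y_n)$.

The function $\theta$ is additive and nonnegative on $C^+$, and it vanishes on $(K-\bar y)^+$. By Lemma 2.5(ii), it vanishes on all of $C^+$. Therefore $g(y_n-\bar y)\ge0$ for all $g\in C^+$. Since $C$ is closed, $y_n-\bar y\in C$. Finally, $\|y_n-\bar y\|\le f_1(y_n-\bar y)\to0$. □

**Corollary 5.3.** *Let $Y$ be a vector lattice satisfying (H1)–(H3). Suppose that $C$ is webbed, or that PFA holds. Then Theorem 5.1(a) holds iff $Y$ can be normed as a Banach lattice with order continuous norm. Theorem 5.2(a) holds iff $Y$ is lattice isomorphic to some $L^1(\mu)$.*

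*Proof.* In a vector lattice, the norm constructed in Theorem 4.5 is a lattice norm. A Banach lattice has a regular cone iff its norm is order continuous [17, Theorem 2.4.2]. If $\|c\|\le f_1(c)$ on $C$, then $f_1(|y|)$ is an equivalent lattice norm that is additive on $C$. Kakutani's theorem [17, Theorem 2.7.1] then identifies $Y$ with some $L^1(\mu)$. The converse statements follow from Proposition 3.2. □

**Example 5.4.** Let $Y=\ell^p$ with its usual cone, where $0<p\le\infty$. By Proposition 3.1, every nonempty set bounded below has ϵ-strongly efficient points for all $\epsilon\in C\setminus\{0\}$. The closed sets of $\ell^p$ are those closed under relatively uniform limits, so the norm in Theorem 4.5 must induce the usual topology. Hence all convex admissible sets have Benson properly efficient points exactly when $1\le p<\infty$. They all have strongly efficient points exactly when $p=1$.

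Now consider a set-valued map $F:S\rightrightarrows Y$ and the problem
$$\text{(VP)}\qquad\operatorname{Min}F(x)\quad\text{subject to}\quad x\in S.$$
A strongly efficient element of (VP) is a pair $(\bar x,\bar y)$ with $\bar y\in F(\bar x)\cap\mathrm{GE}(F(S),B)$.

**Corollary 5.5.** *Suppose that $C$ is webbed, or that PFA holds. Then Theorem 5.2(c) holds iff (VP) has a strongly efficient element whenever $F(S)$ is nonempty and bounded below and $F(S)+C$ is vectorially closed. If these conditions hold and $C$ has nonempty algebraic interior, then some base of $C$ is order bounded.*

*Proof.* Under (c), the set $F(S)+C$ has a strongly efficient point. This point is minimal, so it lies in $F(S)$ and is strongly efficient there. For the converse, take for $F$ the inclusion map of a convex admissible upper set.

Finally, the algebraic interior of a closed convex set in a Banach space equals its interior. If that of $C$ is nonempty, the unit ball lies in an order interval, and so does a bounded base. □

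An order bounded base is assumed in [22, Theorems 3.14 and 4.7]. Corollary 5.5 shows that, for solid cones, general existence is impossible without one.

## 6 The Countability Condition

Jensen's principle $\diamondsuit$ asserts that there are sets $D_\alpha\subseteq\alpha$, for $\alpha<\omega_1$, with the following property. For every $D\subseteq\omega_1$, each closed unbounded subset of $\omega_1$ contains an $\alpha$ with $D\cap\alpha=D_\alpha$. The principle is consistent with ZFC and implies the continuum hypothesis [14].

**Theorem 6.1.** *Assume $\diamondsuit$. There is a vector lattice $Y$ satisfying (H1)–(H3) in which every admissible set has a strongly efficient point, although $C$ is not closed for any complete norm on $Y$.*

*Proof.* *Step one: the space.* We construct weights $w_\alpha:\omega_1\to[1,\infty)$, for $\alpha<\omega_1$, with $w_\alpha=1$ outside $\alpha$. They will be *coherent*: for $\beta<\alpha$, both $w_\alpha/w_\beta$ and $w_\beta/w_\alpha$ are bounded on $\beta$.

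For a weight $w$, write $\langle y,w\rangle:=\sum_\xi w(\xi)y(\xi)$. Let $Y_\alpha$ be the Banach lattice of real functions supported in $\alpha$ with $\langle|y|,w_\alpha\rangle<\infty$. Put $Y:=\bigcup_\alpha Y_\alpha$, with the pointwise order. By coherence the union is increasing, and every $w_\alpha$ defines a positive functional on all of $Y$. Conditions (H1)–(H3) hold with $B=\{c\in C\mid\sum_\xi c(\xi)=1\}$.

Put $w_0=1$ and $w_{\alpha+1}=w_\alpha$. At a limit ordinal $\alpha$, we choose ordinals $0=\alpha_0<\alpha_1<\cdots$ with supremum $\alpha$ and positive rationals $\theta_n$, and set
$$w_\alpha:=1+\theta_nw_{\alpha_n}\quad\text{on }[\alpha_{n-1},\alpha_n),\qquad n\ge1.\tag{6.1}$$
Any such choice preserves coherence.

Enumerate the nonnegative elements of $\ell^1(\omega_1)$ as $z_\xi$, $\xi<\omega_1$, and put $K_\alpha:=\{z_\xi\mid\xi\in D_\alpha\}$. Call a limit ordinal $\alpha$ *active* iff $\emptyset\ne K_\alpha\subseteq\bigcup_{\beta<\alpha}Y_\beta$. If $\alpha$ is not active, choose the $\alpha_n$ arbitrarily and let $\theta_n=n$.

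*Step two: active stages.* We choose $\alpha_n$, $\theta_n$ and $y_n\in K_\alpha$ together, by a perturbation scheme like that of Borwein and Preiss [5]. Let $W_n$ be the weight given by (6.1) on $\alpha_n$ and equal to $1$ elsewhere. Define
$$\Phi_n(y):=\langle y,W_n\rangle+\sum_{k=1}^n2^{-k-1}\langle|y-y_k|,W_n\rangle,\qquad m_n:=\inf_{K_\alpha}\Phi_n.\tag{6.2}$$
Given $\Phi_n$, choose $y_{n+1}\in K_\alpha$ with $\Phi_n(y_{n+1})<m_n+4^{-n}$. Next choose $\alpha_{n+1}\in(\alpha_n,\alpha)$ above the support of $y_{n+1}$ and above the $n$-th term of a fixed enumeration of $\alpha$. Then choose $\theta_{n+1}$ so small that
$$\Phi_{n+1}(y_{n+1})<m_n+4^{-n}.\tag{6.3}$$
This is possible because the new summand in (6.2) vanishes at $y_{n+1}$.

On nonnegative vectors, $\Phi_n\le\Phi_{n+1}$. So $m_n\le m_{n+1}\le m_n+4^{-n}$, and $m:=\lim m_n$ is finite. For $j>n\ge1$, the weights $W_j$ and $w_\alpha$ agree on the supports of $y_1,\dots,y_j$. Hence
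$$2^{-n-1}\langle|y_j-y_n|,w_\alpha\rangle\le\Phi_j(y_j)-\Phi_{n-1}(y_j)\le m_{j-1}+4^{1-j}-m_{n-1}\le\sum_{i\ge n-1}4^{-i}.$$
Thus $(y_n)$ converges in $Y_\alpha$ to some $\bar y$, with $\langle|y_n-\bar y|,w_\alpha\rangle\le11\cdot2^{-n}$. The convergence is relatively uniform, since $\sum_nn|y_n-\bar y|\in Y_\alpha$.

Put
$$\Phi(y):=\langle y,w_\alpha\rangle+\sum_{k\ge1}2^{-k-1}\langle|y-y_k|,w_\alpha\rangle.$$
Then $\Phi\ge\Phi_n$ on nonnegative vectors. Passing to the limit in (6.3), first with finitely many summands retained, gives $\Phi(\bar y)\le m$.

*Step three: existence.* The construction is now complete. Let $K$ be admissible. After a translation, we may assume that $K\subseteq C$. Put $D:=\{\xi\mid z_\xi\in K\}$.

A function on $C$ of the form (6.2) is determined by finitely many rationals and countable ordinals, namely the $\theta_k$, the $\alpha_k$ and the indices of the $y_k$. Only countably many such functions have all their ordinal parameters below a given countable ordinal. Therefore a closed unbounded set of limit ordinals $\alpha$ has both of the following properties:

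- the set $K':=\{z_\xi\mid\xi\in D\cap\alpha\}$ is nonempty and contained in $\bigcup_{\beta<\alpha}Y_\beta$;
- each function of the form (6.2) with ordinal parameters below $\alpha$ has the same infimum on $K'$ as on $K$.

Choose such an $\alpha$ with $D_\alpha=D\cap\alpha$. It is active, and the points $y_n$ chosen at this stage lie in $K$. So $\bar y\in K$. For $y\in K$, we have $\Phi(y)\ge\Phi_n(y)\ge m_n$ for all $n$. Hence
$$0\le\Phi(y)-\Phi(\bar y)\le\langle y-\bar y,w_\alpha\rangle+\tfrac12\langle|y-\bar y|,w_\alpha\rangle.$$
Every $z\in\operatorname{cone}(K-\bar y)$ therefore satisfies $\langle z^-,w_\alpha\rangle\le3\langle z^+,w_\alpha\rangle$. Moreover $z^-\in Y_\alpha$, because $K\subseteq C$ and $\bar y\in Y_\alpha$.

Let $g\in Y^{bd}$. Its modulus $|g|$ is a positive functional, so its restriction to the Banach lattice $Y_\alpha$ has a finite norm $L$. If $z\preceq x$, then $z^+\preceq|x|$, and
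$$|g(z)|\le|g|(z^+)+|g|(z^-)\le|g|(|x|)+3L\langle|x|,w_\alpha\rangle.$$
The right side is a seminorm of $x$. By Lemma 2.5(iii), $\bar y\in\mathrm{GE}(K,B)$.

*Step four: there is no norm.* Suppose that $C$ is closed for a complete norm. The unit vectors $\mathbf 1_\xi$ are then norm bounded on some uncountable set $X\subseteq\omega_1$. Applying $\diamondsuit$ to $D=\emptyset$, we find a limit ordinal $\alpha=\sup(X\cap\alpha)$ with $D_\alpha=\emptyset$.

This $\alpha$ is not active, so $w_\alpha$ is unbounded on $X\cap\alpha$. Choose $\xi_j\in X$ with $w_\alpha(\xi_j)\ge2^j$. The series $\sum_j2^{-j}\mathbf 1_{\xi_j}$ converges to some $z\in Y$, which dominates all its partial sums. Thus $\langle z,w_\alpha\rangle\ge n$ for every $n$, a contradiction. □

**Corollary 6.2.** *Suppose that ZFC + PFA is consistent. For each of Theorems 5.1 and 5.2, the assertion that (a) implies (c) in every space satisfying (H1)–(H3) is independent of ZFC.*

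*Proof.* Both assertions hold under PFA. Both fail under $\diamondsuit$, by Theorem 6.1 and Lemma 2.5(i). □

The consistency assumption follows from the consistency of a supercompact cardinal [14].

## 7 Conclusions

For webbed cones satisfying (H1)–(H3), the existence of properly efficient points in all convex admissible sets is a Banach space phenomenon. Benson and Henig proper efficiency correspond to regular cones, and strong efficiency corresponds to cones with a bounded base. Under PFA the same holds for all cones satisfying (H1)–(H3), while under $\diamondsuit$ there is an exception. Approximate solutions behave differently, since ϵ-strongly efficient points with $\epsilon\ne0$ exist in every nonempty set bounded below as soon as order bounded functionals decompose.

These theorems concern all admissible sets at once, and they do not exclude existence results for special sets in other spaces. The construction of the norm uses upper sets only. We do not know which spaces are characterized by hypothesis (E) alone, that is, by Theorem 5.1(a) restricted to upper sets.
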